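# Convergence of Convex Message Passing Algorithms Without the Boundedness Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-sum diffusion and pairwise max-marginal averaging, two convex message passing methods for MAP inference, are instances of coordinate descent on the maximum of $m$ affine functions of $n$ variables. Voráček and Werner proved that this descent converges to a fixed point and terminates within $\mathcal O(1/\varepsilon)$ iterations, provided that its iterates stay bounded. They left open when this is so, and with hard constraints it can fail. We remove the assumption: on every input, the values of the affine functions converge in $[-\infty,\infty)$ to a fixed point. The variables that can diverge lie in a set computable in polynomial time from the coefficients, and this set is exact up to an arbitrarily small perturbation of the objective. For all other variables we bound the path length explicitly and independently of $m$. We then apply these results to message passing with hard constraints. Finally, we show that boundedness of an individual run is undecidable.

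## 1. Introduction

MAP inference in graphical models (Wainwright & Jordan, 2008) asks for a labeling that maximizes a sum of local functions. Convex message passing methods bound this maximum from above and improve the bound by (block-)coordinate descent. They include max-sum diffusion (Kovalevsky & Koval, 1975; Werner, 2007), TRW-S (Kolmogorov, 2006) and max-marginal averaging (Johnson et al., 2007).

The same methods are used on problems with hard constraints (Swoboda et al., 2017), up to general 0-1 integer linear programs (Lange & Swoboda, 2021). There, a solution of one subproblem need not extend to a solution of the whole problem, and its value can drift to $-\infty$ during the iterations.

The convergence theory has so far excluded this behaviour. Kolmogorov (2006) and Schlesinger & Antoniuk (2011) proved convergence to local consistency for finite weights. Werner (2017) generalized diffusion to any maximum of affine functions and gave an example of divergence. He proved convergence to local consistency when some strictly positive combination of the functions is constant, which forces boundedness. The general result of Werner et al. (2020) also assumes bounded iterates.

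The strongest result known to us is Theorem 2.9 of Voráček & Werner (2024): *if* the values of the affine functions stay bounded, the iterates converge to a fixed point and precision $\varepsilon$ is reached in $\mathcal O(1/\varepsilon)$ iterations. They point out that no concise characterization of this hypothesis is known. Their constant depends on the unknown range of the iterates and grows exponentially with the number $m$ of affine functions. In max-marginal averaging, $m$ is itself typically exponential in the size of a subproblem.

### 1.1. Contributions

Our *first contribution* (§2.1) is a convergence theorem without the boundedness hypothesis. The values of the affine functions always converge to a fixed point, possibly with entries $-\infty$. Divergence is confined to a set $J^*$ of variables, the *largest autarky*, which depends only on the coefficients and can be found by linear programming. Outside $J^*$, the path length is bounded in terms of the input alone. For bounded runs we recover the earlier theorem, with $\min\{m,n\}$ in the exponent in place of $m$.

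The proof starts from the energy of Voráček & Werner (2024). The new steps are to truncate this energy, to evaluate it on $n$ local maxima, and to combine the resulting bound with a sequence of dual certificates.

We then show (§2.2) that $J^*$ cannot be replaced by a smaller set: after an arbitrarily small perturbation of the objective, every function depending on $J^*$ tends to $-\infty$, from every initial point. In §3 we derive convergence of max-sum diffusion and max-marginal averaging under arbitrary hard constraints.

Our *second contribution* (§4) is that boundedness of a given run is undecidable, even for one fixed objective with coefficients in $\{-1,0,1\}$. So the hypothesis of the earlier theorem has no algorithmic characterization, while its robust version has a polynomial-time one.

## 2. Minimizing Maximum of Affine Functions

Let $A=[a_{ij}]\in\mathbb R^{m\times n}$ have rows $a_i^T$, let $b\in\mathbb R^m$, and consider
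$$f(x)=\max_{i\in[m]}y_i,\qquad y=Ax+b. \tag{1}$$
Write $N_j=\{i: a_{ij}\ne0\}$ for the functions that depend on $x_j$, and put $N(J)=\bigcup_{j\in J}N_j$. As in the earlier work, we need the following condition for the updates to be defined. It is assumed throughout.

**Assumption 2.1.** Every column of $A$ has a positive entry and a negative entry.

An *update* of $x_j$ minimizes $g_j(x)=\max_{i\in N_j}y_i$ over $x_j$. The minimizer is the unique value of $x_j$ for which
$$\max_{i:\,a_{ij}<0}y_i=\max_{i:\,a_{ij}>0}y_i. \tag{2}$$
A *fixed point* is a vector $y\in[-\infty,\infty)^m$ satisfying (2) for all $j$. It is *finite* if $y\in\mathbb R^m$.

> **Algorithm 1.** Input: $A$, $b$, initial point $x$, precision $\varepsilon\ge0$, threshold $\alpha\in[-\infty,\infty)$.
>
> 1. Set $\eta\gets0$.
> 2. For $j=1,\dots,n$: update $x_j$ and let $d$ be its change. If now $g_j(x)\ge\alpha$, set $\eta\gets\max\{\eta,|d|\}$.
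> 3. If $\eta\ge\varepsilon$, go to step 1.

For $\alpha=-\infty$ this is the algorithm analysed by Voráček & Werner (2024). The threshold affects only the stopping test, not the iterates. One execution of step 2 is a *sweep*.

A *run* is an infinite sequence of updates, in any order, in which every variable is updated infinitely often. Update $t=0,1,\dots$ takes $x^t$ to $x^{t+1}$ by adding $d_t$ to variable $j_t$. Its *level* is $\ell_t=g_{j_t}(x^{t+1})$. We write $y^t=Ax^t+b$ and call the run *bounded* if $(y^t)$ is bounded. We use the constants
$$\beta=\max_i y_i^0,\qquad R=\beta-\min_i y^0_i,$$
$$c=\min_{a_{ij}\neq0}|a_{ij}|,\qquad C=\max_{i,j}|a_{ij}|,\qquad K=(1+C/c)^{\min\{m,n\}}.$$

**Example 2.2.** Let $h$ be a constant. With indices modulo 6, consider
$$y_i=(-1)^i(w_{i-1}+w_i+w_{i+1})+h\,\mathbf 1_{i=0},\qquad i=0,\dots,5. \tag{3}$$
Condition (2) for $w_j$ reads $y_j=\max\{y_{j-1},y_{j+1}\}$, so at a fixed point all six values are equal. But $y_0+y_1-y_3-y_4=h$ for every $w$. For $h\ne0$, therefore, no $w$ gives a fixed point.

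In this example, the direction with entries $(-1)^j$ decreases all six functions. We will see that every divergence is accompanied by such a direction.

**Definition 2.3.** A set $J\subseteq[n]$ is an *autarky* if there is $d\in\mathbb R^n$, zero outside $J$, with $a_i^Td<0$ for all $i\in N(J)$. We call $d$ a *witness*.

The name comes from satisfiability, where an autarky is a partial assignment satisfying every clause it touches (Monien & Speckenmeyer, 1985). Kullmann (2000) studied a related notion based on linear programming.

A witness has $a_i^Td=0$ for $i\notin N(J)$. So the sum of witnesses of two autarkies is a witness of their union, and there is a largest autarky $J^*$, possibly empty.

The boundedness condition of Werner (2017) is that $A^T\lambda=0$ for some $\lambda>0$. It implies $J^*=\emptyset$, because a witness of a non-empty autarky would give $\lambda^TAd<0$. The converse fails.

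**Example 2.4.** Let $f(x)=\max\{x_1-x_2,\ x_2-x_1,\ x_3-x_1,\ -x_3-x_1\}$. The first two functions exclude $x_1$ and $x_2$ from any autarky, and the last two then exclude $x_3$. Thus $J^*=\emptyset$. Yet the direction $(1,1,0)$ sends two functions to $-\infty$ and leaves the others constant.

### 2.1. Convergence Analysis

We first isolate the properties of an update that the analysis needs. They will also hold for the block updates in §3.2.

**Definition 2.5.** Fix non-empty sets $N_1,\dots,N_n\subseteq[m]$ and $\kappa>0$. A move from $y\in\mathbb R^m$ to $y'\in\mathbb R^m$ is a *local step* on $N_j$, with *level* $\ell$ and *gain* $\sigma\ge0$, if

- (S1) $y'_i=y_i$ for all $i\notin N_j$;
- (S2) $y'_i\le\min\{\ell,\ y_i+\kappa\sigma\}$ for all $i\in N_j$;
- (S3) $y'_i=\ell\le y_i-\sigma$ for some $i\in N_j$.

The next result says that only a bounded amount of movement takes place above any given level, whatever happens below it.

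**Proposition 2.6.** *Let $y^0,y^1,\dots$ be produced by local steps with levels $\ell_t$ and gains $\sigma_t$. Let $\beta=\max_iy_i^0$ and $\nu=\min\{m,n\}$. Then $y^t_i\le\beta$ for all $i$ and $t$, and for every real $\alpha\le\beta$,*
$$\sum_{t:\ \ell_t\ge\alpha}\kappa\sigma_t\le\bigl((1+\kappa)^\nu-1\bigr)(\beta-\alpha). \tag{4}$$
*Moreover, $y^t$ converges in $[-\infty,\infty)^m$.*

*Proof.* By (S1)–(S3), no step increases the largest entry of $y$.

Associate with $y$ a vector $z\in\mathbb R^\nu$. If $m\le n$, let $z=y$. Otherwise let $z_j=\max_{i\in N_j}y_i$. In both cases, a local step takes $z$ to a vector $z'$ such that
$$\begin{aligned}&z'_q\le z_q+\kappa\sigma\ \text{ and }\ z'_q\le\max\{z_q,\ell\}&&\text{for all }q,\\ &z'_p=\ell\le z_p-\sigma&&\text{for some }p.\end{aligned} \tag{5}$$
Indeed, the first line holds for every entry of $y$ and is preserved by taking maxima. The second line is (S3) if $z=y$. Otherwise it holds with $p=j$, by (S2) and (S3).

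Let $\hat z_q=\max\{z_q,\alpha\}$, and define the energy
$$E(z)=\max_\pi\sum_{r=1}^\nu(1+\kappa)^{r-1}z_{\pi(r)},$$
where $\pi$ ranges over the permutations of $[\nu]$. The maximum is attained by any permutation that sorts $z$ in ascending order. The energy is non-decreasing in every entry.

If $\ell\ge\alpha$, then (5) also holds for $\hat z$ and $\hat z'$, and Lemma 2.7 below gives $E(\hat z')\le E(\hat z)-\sigma$. If $\ell<\alpha$, then (5) gives $\hat z'\le\hat z$, so $E(\hat z')\le E(\hat z)$. All entries of $\hat z$ lie in $[\alpha,\beta]$, so $E(\hat z)$ stays in an interval of length $(\beta-\alpha)((1+\kappa)^\nu-1)/\kappa$. Summing over the steps proves (4).

Now fix $i$. The sequence $\max\{y_i^t,\alpha\}$ can increase only when $\ell_t>\alpha$, and then by at most $\kappa\sigma_t$. Its increases are summable by (4) and it is bounded below, so it converges. If $\liminf_t y_i^t<\limsup_t y_i^t$, any $\alpha$ strictly between the two would contradict this. ∎

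The lemma is a slight variant of Lemma 2.8 of Voráček & Werner (2024), and the proof follows theirs.

**Lemma 2.7.** *If $z,z'\in\mathbb R^\nu$ satisfy (5), then $E(z')\le E(z)-\sigma$.*

*Proof.* Let $\pi$ sort $z'$ in ascending order, with $p$ last among the entries equal to $\ell$. Say $p=\pi(r)$. The entries after position $r$ exceed $\ell$, so by (5) they have not increased. With $k=1+\kappa$,
$$E(z)-E(z')\ge\sum_{s=1}^\nu k^{s-1}(z-z')_{\pi(s)}\ge k^{r-1}\sigma-\kappa\sigma\sum_{s=1}^{r-1}k^{s-1}=\sigma.\qquad∎$$

Update $t$ of a run is a local step on $N_{j_t}$ with $\kappa=C/c$, level $\ell_t$ and gain $c|d_t|$. Conditions (S1) and (S2) are immediate. By (2), the value $\ell_t$ is attained by a function with a positive coefficient and by one with a negative coefficient. One of the two has decreased by at least $c|d_t|$, which is (S3). Thus every run satisfies
$$\sum_{t:\ \ell_t\ge\alpha}C|d_t|\le(K-1)(\beta-\alpha)\qquad\text{for all real }\alpha\le\beta. \tag{6}$$

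To use (6), we need lower bounds on the levels. They come from the following certificates.

**Lemma 2.8.** *Let $J^*\subsetneq J\subseteq[n]$. There is $\lambda\in\mathbb R^m$, supported on $N(J)$ and with at most $n+1$ non-zero entries, such that*
$$\lambda\ge0,\qquad\sum_i\lambda_i=1,\qquad\sum_i\lambda_ia_{ij}=0\quad\forall j\in J. \tag{7}$$
*Every solution of (7) vanishes on $N(J^*)$.*

*Proof.* Gordan's theorem says that, for finitely many vectors, either some vector has a negative inner product with all of them, or their convex hull contains the origin. Since $J$ is not an autarky, the second case holds for the vectors $(a_{ij})_{j\in J}$, $i\in N(J)$. By Carathéodory's theorem, $|J|+1$ of them suffice. (See Schrijver, 1986, for both theorems.)

Let $\lambda$ satisfy (7) and let $d$ be a witness of $J^*$. Then $\sum_i\lambda_ia_i^Td=0$. All numbers $a_i^Td$ are non-positive, and those with $i\in N(J^*)$ are negative. So $\lambda$ vanishes on $N(J^*)$. ∎

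For rational $A$, the lemma lets us compute $J^*$ in polynomial time. Start with $J=[n]$. While (7) has a solution $\lambda$ supported on $N(J)$, delete from $J$ every $j$ such that $N_j$ meets the support of $\lambda$. Each round deletes at least one variable and none from $J^*$. By the lemma, the process stops only at $J=J^*$.

We can now prove the main result.

**Theorem 2.9.** *Let Assumption 2.1 hold. Every run, for any $b$ and any initial point, has the following properties.*

*(a) The vectors $y^t$ converge to a fixed point $y^\infty\in[-\infty,\infty)^m$.*

*(b) The set $J^\infty=\{j: g_j(x^t)\to-\infty\}$ is an autarky, so $J^\infty\subseteq J^*$. Every variable outside $J^\infty$ has finite path length and hence converges. We have $y_i^\infty=-\infty$ if and only if $i\in N(J^\infty)$.*

*(c) Let $D=((n+1)K)^nR$. Then $g_j(x^t)\ge\beta-D$ for all $j\notin J^*$ and all $t$, and*
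$$\sum_{t:\ j_t\notin J^*}|d_t|\le KD/C.$$

*In particular, if $J^*=\emptyset$, then $x^t$ converges and $y^\infty$ is a finite fixed point.*

*Proof.* (a) The limit exists by Proposition 2.6. For each $j$, equation (2) holds for infinitely many $y^t$. Both its sides are continuous on $[-\infty,\infty)^m$, so it holds for $y^\infty$.

(b) Let $j\notin J^\infty$. By (a), $g_j(x^t)$ has a finite limit, so it is bounded below by some real $\alpha\le\beta$. All updates of $x_j$ are then counted in (6), and $x_j$ has finite path length.

A function $i\notin N(J^\infty)$ depends only on such variables, so $y^\infty_i$ is finite. If $i\in N_j$ with $j\in J^\infty$, then $y_i^t\le g_j(x^t)\to-\infty$.

Let $\tilde x^t$ agree with $x^t$ on $J^\infty$ and be zero elsewhere. The differences $y_i^t-a_i^T\tilde x^t$ are bounded, so $a_i^T\tilde x^t\to-\infty$ for all $i\in N(J^\infty)$. For large $t$, the vector $\tilde x^t$ is therefore a witness of $J^\infty$.

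(c) Let $D_r=((n+1)K)^rR$. We show by induction on $r=0,\dots,n-|J^*|$ that there is a set $Q$ of $r$ variables outside $J^*$ with
$$g_j(x^t)\ge\beta-D_r\qquad\text{for all }j\in Q\text{ and all }t.$$
For $r=0$ take $Q=\emptyset$. Given $Q$ with $r<n-|J^*|$, apply Lemma 2.8 to $J=[n]\setminus Q$ to obtain $\lambda$.

Updates of variables in $J$ do not change $\lambda^Ty$. An update of a variable in $Q$ changes it by at most $C|d_t|$ and has level at least $\beta-D_r$. Hence, by (6),
$$\sum_i\lambda_i(\beta-y_i^t)\le R+(K-1)D_r\le KD_r\qquad\text{for all }t.$$
All terms on the left are non-negative. Choose $i$ with $\lambda_i\ge1/(n+1)$. Then $y_i^t\ge\beta-D_{r+1}$ for all $t$. Since $i\in N(J)\setminus N(J^*)$, we have $i\in N_j$ for some $j\in J\setminus J^*$. Adding $j$ to $Q$ completes the induction.

The bound on the path length is now (6) with $\alpha=\beta-D$. ∎

**Corollary 2.10.** *Let $\varepsilon>0$.*

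*(a) For any real $\alpha\le\beta$, Algorithm 1 halts within $1+K(\beta-\alpha)/(C\varepsilon)$ sweeps. For $\alpha=\beta-D$, its stopping test ignores only updates of variables in $J^*$.*

*(b) Let $\alpha=-\infty$. If all levels are at least $\beta-B$, the algorithm halts within $1+KB/(C\varepsilon)$ sweeps. If $J^*=\emptyset$, one can take $B=D$.*

*Proof.* Every sweep that does not halt contributes at least $C\varepsilon$ to the left side of (6), taken at threshold $\alpha$ in (a) and $\beta-B$ in (b). The remaining claims follow from Theorem 2.9(c). ∎

These results contain Theorem 2.9 of Voráček & Werner (2024). Their energy is a positive combination of the sorted entries of $y^t$, which are at most $\beta$. So it is bounded exactly when the run is. In that case $J^\infty=\emptyset$, and Corollary 2.10(b) applies.

### 2.2. Exactness of the Criterion

A non-empty autarky does not by itself cause divergence. For $f(x)=\max\{x_1-2x_2,\ x_2-2x_1\}$, an example of Werner (2017), we have $J^*=\{1,2\}$, yet the method is stuck after one update. We now show that a small perturbation always removes such obstacles.

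An *extension* of (1) is obtained by appending finitely many affine functions of the same variables. It again satisfies Assumption 2.1. Below, $J^*$ and $N(J^*)$ refer to the original matrix.

**Theorem 2.11.** *(a) In every run on every extension, each original function $i\notin N(J^*)$ has a finite limit.*

*(b) For every $\tau>0$ there is an extension, with objective $f'$ satisfying $f\le f'\le f+\tau$, such that in every run $y_i^t\to-\infty$ for all $i\in N(J^*)$.*

*Proof.* (a) Every autarky of the extension is an autarky of $A$. By Theorem 2.9(b), the variables outside $J^*$ converge.

(b) We discretize the quadratic smoothing of a maximum (Nesterov, 2005). Assume $J^*\ne\emptyset$ and let $U=N(J^*)$. Take a witness $d$ with $\|d\|_1=1$, let $\gamma=\min_{i\in U}(-a_i^Td)>0$, and fix an integer $q>Cm/\gamma$.

Let $\Lambda$ be the set of probability vectors in $\mathbb R^m$ that are supported on $U$ and whose entries are multiples of $1/q$. Append the functions
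$$\varphi_\lambda=\lambda^T(Ax+b)+\tau\bigl(1-\tfrac12\|\lambda\|_2^2\bigr),\qquad\lambda\in\Lambda.$$
Then $f\le f'\le f+\tau$.

Consider a run on this extension, and suppose that $y_i^\infty$ is finite for some $i\in U$. From now on $\varphi_\lambda$ denotes the limit value, which is finite exactly when $y^\infty$ is finite on the support of $\lambda$. Let $\varphi^*=\max_\lambda\varphi_\lambda$. Since $\Lambda$ contains the unit vectors $e_i$, $i\in U$, the number $\varphi^*$ is finite and exceeds every $y_i^\infty$ with $i\in U$.

We claim that any two maximizers $\lambda,\lambda'$ differ by at most $1/q$ in each entry. Suppose instead that $\lambda_i-\lambda_i'\ge2/q$. Then $\lambda'_l-\lambda_l\ge1/q$ for some $l$. Put $e=(e_i-e_l)/q$. The vectors $\lambda-e$ and $\lambda'+e$ belong to $\Lambda$, and $y^\infty$ is finite on their supports. We get
$$\varphi_{\lambda-e}+\varphi_{\lambda'+e}-2\varphi^*=\tau\bigl(e^T(\lambda-\lambda')-\|e\|_2^2\bigr)\ge\tau/q^2>0,$$
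which contradicts maximality.

Fix a maximizer $\lambda$. Since $\lambda^TAd\le-\gamma$ and $\|d\|_1=1$, some $j\in J^*$ has $|(\lambda^TA)_j|\ge\gamma$. By the claim, the coefficient of $x_j$ in any other maximizer differs from this one by at most $Cm/q<\gamma$. So all maximizers depend on $x_j$ with the same sign.

Every other function that depends on $x_j$, original or appended, has a limit below $\varphi^*$. Thus (2) fails in the limit for this $j$, contradicting Theorem 2.9(a). ∎

Consequently, $J^*=\emptyset$ is necessary and sufficient for all runs on all sufficiently close extensions to be bounded. We note that the extension in (b) can be exponentially large and generally has fractional coefficients.

## 3. MAP Inference

We now apply the results to message passing with hard constraints. In both subsections, $\beta$ and $R$ refer to the initial values of the affine functions.

### 3.1. Max-Sum Diffusion

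Let $(V,E)$ be a graph and $L$ a finite label set. In this subsection, $x$ and $y$ denote labels. The task is to maximize
$$\sum_{i\in V}\theta_{i,x_i}+\sum_{\{i,j\}\in E}\theta_{ij,x_ix_j}$$
over all labelings, where the weights lie in $\mathbb R\cup\{-\infty\}$.

We first enforce arc consistency. Delete all labels and label pairs of weight $-\infty$. Then repeatedly delete every pair containing a deleted label, and every label that has no pair left on some incident edge. If a node loses all its labels, the problem is infeasible, so we assume this does not happen. For the remaining labels and pairs, set
$$\theta^\delta_{i,x}=\theta_{i,x}-\sum_{j:\{i,j\}\in E}\delta_{ij,x},\qquad\theta^\delta_{ij,xy}=\theta_{ij,xy}+\delta_{ij,x}+\delta_{ji,y}.$$
These are affine functions of $n\le2|E||L|$ messages $\delta_{ij,x}$. They satisfy Assumption 2.1, with $c=C=1$. Max-sum diffusion is Algorithm 1 with $\alpha=-\infty$ applied to them, and (2) becomes
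$$\theta^\delta_{i,x}=\max_y\theta^\delta_{ij,xy}. \tag{8}$$

The *local polytope* consists of the vectors $\mu\ge0$, indexed by the remaining labels and pairs, that satisfy $\sum_x\mu_{i,x}=1$ and the marginalization equations $\sum_y\mu_{ij,xy}=\mu_{i,x}$. The marginalization equations alone imply that $\langle\theta^\delta,\mu\rangle$ does not depend on $\delta$.

**Theorem 3.1.** *In every run of max-sum diffusion, the weights $\theta^\delta$ converge in $[-\infty,\infty)$ to a solution of (8). If $\mu_{i,x}>0$ for some $\mu$ in the local polytope, then $\theta^\delta_{i,x}$ and all messages $\delta_{ij,x}$ have finite limits.*

*If for every remaining label there is such a $\mu$ with $\mu_{i,x}\ge\rho>0$, the algorithm halts within $1+2^n(|V|+|E|)R/(\rho\varepsilon)$ sweeps.*

*Proof.* The first claim is Theorem 2.9(a). The entries of $\mu$ sum to $|V|+|E|$, all weights stay at most $\beta$, and $\langle\theta^\delta,\mu\rangle$ is constant. Hence throughout the run
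$$\mu_{i,x}(\beta-\theta^\delta_{i,x})\le\langle\beta\mathbf 1-\theta^\delta,\mu\rangle\le(|V|+|E|)R.$$
The level of an update of $\delta_{ij,x}$ is the new value of $\theta^\delta_{i,x}$. Now apply (6) and Corollary 2.10(b). ∎

For finite weights we can take $\rho=1$. For two labels and arbitrary hard constraints we can take $\rho=\frac12$, because the uniform distributions on the remaining labels extend to every edge. Indeed, if both ends keep two labels, the remaining pairs contain a perfect matching. Otherwise all pairs of remaining labels are present.

With more labels, infinite limits occur even on feasible instances.

**Example 3.2.** Let $B_i=\{i-1,i,i+1\}\subseteq\mathbb Z_6$. Node $u$ has labels $\emptyset,B_0,B_2,B_4$, and node $u'$ has labels $\emptyset,B_1,B_3,B_5$. For each $j\in\mathbb Z_6$, a node $z_j$ with labels $0,1$ is adjacent to both. On each of its two edges, a hard constraint says that $z_j=1$ exactly when $j$ belongs to the label at the other end. Label $B_0$ has weight 1, and all other finite weights are 0. The instance is arc consistent and feasible.

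Suppose that some $\delta$ satisfies (8). Each allowed pair then has the same weight as its label at $u$ or $u'$. So the weight of label 1 of $z_j$ equals both the weight of $B_j$ and the larger of the weights of $B_{j\pm1}$. As in Example 2.2, all $B_i$ have equal weight. It follows that the two weights of $z_j$ do not depend on $j$.

Let $\mu$ be $+1$ on $B_0$, $B_1$ and their pairs, and $-1$ on $B_3$, $B_4$ and their pairs. Let it be $\xi_j$ on label 1 of $z_j$ and $-\xi_j$ on label 0, where $\xi=(1,1,0,-1,-1,0)$, and zero elsewhere. This signed vector satisfies the marginalization equations, so $\langle\theta^\delta,\mu\rangle=\langle\theta,\mu\rangle=1$. But the equalities above give $\langle\theta^\delta,\mu\rangle=0$. So no $\delta$ satisfies (8), and by Theorem 2.9 every run is unbounded.

### 3.2. Max-marginal Averaging

Let $I$ be a finite set of features and $S$ a finite set of subproblems. Subproblem $s$ has features $I_s\subseteq I$, weights $\theta_s\in\mathbb R^{I_s}$, and its own non-empty feasible set $M_s\subseteq\{0,1\}^{I_s}$. A vector $\mu\in\{0,1\}^I$ is *feasible* if its restriction to each $I_s$ lies in $M_s$. The task is to maximize $\sum_s\langle\theta_s,\mu|_{I_s}\rangle$ over feasible $\mu$.

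In Voráček & Werner (2024), all subproblems share one feasible set, so every local solution extends to a feasible vector. We do not assume this.

The *max-marginals* are
$$F_{s,i}=\max\{\langle\theta_s,\mu\rangle:\ \mu\in M_s,\ \mu_i=1\},\qquad i\in I_s.$$
We assume that the sets on the right are non-empty. This is achieved by repeatedly fixing to zero any feature for which one of them is empty.

The method is specified by $n$ *groups* $(i,T)$, where $T$ is a non-empty set of subproblems containing feature $i$. Let $k\ge2$ bound the sizes $|T|$. Updating a group means setting
$$\theta_{s,i}\gets\theta_{s,i}+\ell-F_{s,i}\quad(s\in T),\qquad\text{where }\ \ell=\frac1{|T|}\sum_{s\in T}F_{s,i}. \tag{9}$$
This covers pairwise averaging as well as averaging over all subproblems that share a feature. Let $y$ be the vector of all numbers $\langle\theta_s,\mu\rangle$ with $s\in S$ and $\mu\in M_s$.

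**Lemma 3.3.** *Update (9) is a local step on $\{(s,\mu):s\in T,\ \mu_i=1\}$ with $\kappa=k-1$, level $\ell$ and gain $\sigma=\max_{s\in T}F_{s,i}-\ell$. It changes each weight by at most $\kappa\sigma$ in absolute value.*

*Proof.* The changes $\ell-F_{s,i}$ sum to zero and are at least $-\sigma$, so each is at most $(k-1)\sigma$. After the update, all max-marginals of the group equal $\ell$. This gives (S1) and (S2). An entry attaining the largest max-marginal of the group drops from $\ell+\sigma$ to $\ell$, which gives (S3). ∎

**Theorem 3.4.** *If every group is updated infinitely often, all max-marginals converge in $[-\infty,\infty)$, and those of one group have a common limit. If this limit is finite, the changes made by the group are absolutely summable. It is finite for the group $(i,T)$ whenever some feasible $\mu$ has $\mu_i=1$.*

*If such a $\mu$ exists for every group, the weights converge to a fixed point and*
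$$\sum_t\|\theta^{t+1}-\theta^t\|_\infty\le k^n|S|R. \tag{10}$$

*Proof.* By Lemma 3.3 and Proposition 2.6, $y^t$ converges, and so do the max-marginals. Those of one group are equal infinitely often, so they have a common limit. If it is finite, the levels of the updates of this group are bounded below, and (4) gives summability.

For feasible $\mu$, the sum of the $|S|$ numbers $\langle\theta_s,\mu|_{I_s}\rangle$ is constant and at least $|S|(\beta-R)$. Each of them is at most $\beta$, so each is at least $\beta-|S|R$. If $\mu_i=1$, the same lower bound holds for the max-marginals of $i$. Inequality (10) follows from (4) with $\alpha=\beta-|S|R$. ∎

Under (10), at most $k^n|S|R/\varepsilon$ updates change a weight by $\varepsilon$ or more. The exponent counts the groups rather than the solutions of the subproblems. For decompositions into trees, this lowers the constant from doubly to singly exponential.

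**Remark 3.5.** The theorem covers Algorithm 1 of Lange & Swoboda (2021) for 0-1 programs, once the variables fixed by single subproblems have been eliminated. Negate the costs and give each binary variable two features, one per value. Their dual variable is the difference of the two weights, and their update is (9) applied to the two features in turn.

If the program is feasible, at least one of the two features has a finite limit. So the min-marginal differences of each variable converge to a common value in $[-\infty,\infty]$. If this value is finite, the corresponding dual variables converge. If it is infinite, the variable is constant over all feasible solutions.

## 4. Undecidability of Boundedness

Theorem 2.11 characterizes boundedness up to a perturbation. Here we show that no algorithm can decide it for a single run.

Simulating machines by piecewise-affine maps is a standard technique (Koiran et al., 1994; Blondel et al., 2001). The difficulty in our setting is that a function meant to determine one variable also enters the updates of the variables it reads. We resolve this by letting groups of functions take turns at being the largest. The turns are timed by copies of Example 2.3 of Voráček & Werner (2024).

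**Theorem 4.1.** *There are a matrix $A$, satisfying Assumption 2.1 and with every row in $\{0,1\}^n\cup\{0,-1\}^n$, and an integer vector $b$, such that $f$ is bounded below and the following problem is undecidable: given a rational initial point, is the run of Algorithm 1 with $\varepsilon=0$ bounded?*

*Proof.* **The machine.** A two-counter machine has three kinds of instructions: increment a counter and jump; branch on whether a counter is zero, decrementing it if it is not; and halt. Fix such a machine for which it is undecidable whether it halts from the counter values $(r,0)$, given $r\in\mathbb N$ (Minsky, 1967). Let it have a single halting instruction, which jumps to itself.

Encode a configuration by a vector $u$ consisting of the two counters and one 0/1 entry per instruction, marking the current one. Let $a$ be the entry of a branching instruction and $z$ the counter it tests. Then $\min\{a,z\}$ and $a-\min\{a,z\}$ are the indicators of its two branches. So the next configuration $\Phi(u)$ is an integer linear function of $u$ and these minima. The map $\Phi$ given by this formula is positively homogeneous.

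**The program.** Take variables $v_1,\dots,v_G$ and write $v(S)=\sum_{l\in S}v_l$. *Gate* $j$ is an assignment
$$v_j\gets\tfrac12\Bigl(\max_{S\in\mathcal S_j^-}(-v(S))-\max_{S\in\mathcal S_j^+}v(S)\Bigr), \tag{11}$$
where $\mathcal S_j^\pm$ are non-empty families of subsets of $[G]\setminus\{j\}$ of size at most two. We use three types of gate:

| $\mathcal S_j^+$ | $\mathcal S_j^-$ | value assigned |
|---|---|---|
| $\{S\}$ | $\{S\}$ | $-v(S)$ |
| $\{\{l\}\}$ | $\{\emptyset\}$ | $-v_l/2$ |
| $\{\{l\},\emptyset\}$ | $\{\emptyset\}$ | $-\max\{v_l,0\}/2$ |

Their compositions can copy, negate, add, halve, and compute $\min\{a,z\}=a-\max\{a-z,0\}$.

Reserve the last variables as the *state*, one for each entry of a configuration. Choose the earlier gates so that, reading only the state $u$ and preceding gates, they compute $-\Phi(u)/8$. The last gates write the negation of this vector into the state. One pass through the $G\ge2$ gates thus replaces $u$ by $\Phi(u)/8$.

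Let $u^t$ be the configuration after $t$ steps on input $r$, so $\|u^t\|_\infty\le(r+1)2^t$. Initialize the state to $\gamma u^0$, where $\gamma=2^{-G-5}/(r+1)$, and the other variables to zero. Before pass $t=0,1,\dots$ the state is $\gamma8^{-t}u^t$. A gate at most doubles the largest absolute value it reads, so the values written in pass $t$ are at most $4^{-t}/32$ in absolute value. Including the values left from the previous pass, we obtain
$$|v_l|\le4^{-t}/8\qquad\text{for all }l,\text{ throughout pass }t. \tag{12}$$
Let $v_H$ be the state variable of the halting instruction.

**The objective.** Add variables $p_j,q_j,\bar p_j,\bar q_j$ for $j\in[G]$, and $\bar h,h,w_0,\dots,w_5$. Let $f$ be the maximum of the following functions.

- *Clock $j$:* $\ 1+p_j$, $\ 1+q_j$, $\ 1-p_j-q_j$, and $\ 1-\bar p_j$, $\ 1-\bar q_j$, $\ 1+\bar p_j+\bar q_j$.
- *Gate $j$:* $\ q_j+v_j+v(S)$ for $S\in\mathcal S_j^+$, and $\ -\bar q_j-v_j-v(S)$ for $S\in\mathcal S_j^-$.
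- *Memory:* $\ -2+\bar h+h$, $\ -2+\bar h+v_H$, $\ -2-\bar h-h$.
- *Cycle:* the six functions (3), each decreased by 4, where $h$ is now a variable.

The coefficients have the required form, and the clocks ensure $f\ge1$. Order the variables as
$$v_1,p_1,q_1,\bar p_1,\bar q_1,\ \dots,\ v_G,p_G,q_G,\bar p_G,\bar q_G,\ \bar h,h,w_0,\dots,w_5.$$
Start from $q_j=-\bar q_j=2G-j$, with $v$ as above and all other variables zero.

**The run.** We claim that in every sweep $v_j$ is updated by (11), and
$$p_j\gets-\tfrac12q_j,\qquad q_j\gets-\tfrac12p_j,\qquad\bar p_j\gets-\tfrac12\bar q_j,\qquad\bar q_j\gets-\tfrac12\bar p_j,$$
$$\bar h\gets-\tfrac12\bigl(h+\max\{h,v_H\}\bigr),\qquad h\gets-\bar h.$$
Under these assignments, sweep $t$ performs pass $t$ and divides $q_j$ and $\bar q_j$ by 4. Also, $h$ is non-decreasing, and both $h$ and $-\bar h$ stay in $[0,\frac18]$.

We prove the claim by induction over the updates. Since (2) has a unique solution, it suffices to check that (2) holds after each assignment.

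*Clock variables.* The variables $p_j$ and $\bar p_j$ each occur in only two functions, which the assignments make equal. The assignment to $q_j$ makes its two clock functions equal to $1+q_j$. The gate functions containing $q_j$ are at most $q_j+\frac38$ by (12), so they do not affect (2). The case of $\bar q_j$ is symmetric.

*Gate variables.* When $v_j$ is updated in sweep $t$, we have $q_l=-\bar q_l$ for all $l$, and
$$q_l=(2G-l)4^{-t}\ \text{ for }l\ge j,\qquad q_l=(2G-l)4^{-t-1}\ \text{ for }l<j.$$
Since $G\ge2$, it follows that $q_l\le q_j-4^{-t}$ for all $l\ne j$. Assignment (11) makes (2) hold among the functions of gate $j$. By (12), these functions are at least $q_j-\frac38 4^{-t}>0$. The functions of other gates are at most $q_j-\frac584^{-t}$, and the memory functions are negative. So (2) holds among all functions.

*Memory variables.* The variable $\bar h$ occurs only in the memory functions, and its assignment solves (2). The assignment to $h$ makes its two memory functions equal to $-2$. The only other function containing $h$ belongs to the cycle. The maximum of the cycle functions starts at $-4$ and is not increased by updates of $w$. An update of $h$ raises it by at most the increment of $h$. So it stays at most $-4+\frac18$ and does not affect (2). This proves the claim.

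**The reduction.** If the machine never halts, then $v_H=0$ and $h=0$ forever. The cycle functions stay equal to $-4$ and $w$ stays zero, so the run is bounded.

If the machine halts, $v_H$ becomes positive, and $h$ converges to a positive limit. Were the run bounded, all variables would converge to a fixed point by Theorem 2.9. The variables $w$ occur only in the cycle functions, so this would contradict Example 2.2.

Hence the run is bounded if and only if the machine does not halt on input $r$. ∎

**Remark 4.2.** The objective above has the finite fixed point $x=0$. So the existence of a finite fixed point does not imply that all runs are bounded.

The construction is also an instance of max-marginal averaging with two subproblems. Each variable $x_j$ becomes a shared feature with $\theta_{1,j}=x_j=-\theta_{2,j}$. The supports of the non-negative rows give the elements of $M_1$, and those of the non-positive rows give the elements of $M_2$. Each element gets a private feature carrying its offset, and adding the zero vector to both sets makes the problem feasible. Boundedness is therefore undecidable in the setting of §3.2 as well.

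## 5. Conclusion

We showed that coordinate descent on a maximum of affine functions always converges to a fixed point, provided that $-\infty$ is admitted as a value. Divergence is confined to the largest autarky, which is computable in polynomial time and exact up to arbitrarily small perturbations. For individual runs, boundedness is undecidable. The convergence results carry over to max-sum diffusion and max-marginal averaging with arbitrary hard constraints.

Two questions remain. First, our constants no longer depend on the number of affine functions, but they are still large. For fixed $C/c$, they are $2^{\mathcal O(n)}$ when the range of the levels is known and $2^{\mathcal O(n^2)}$ in Theorem 2.9(c). We do not know whether the square is necessary. Second, Theorem 4.1 leaves open whether one can decide, for a given matrix, that the runs are bounded for all offsets.
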